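# NEAR-MINIMAX RATES AND A GRADIENT-COMPLEXITY THRESHOLD AT GROWTH EXPONENT 3/2 IN DIFFERENTIALLY PRIVATE CONVEX ERM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Growth conditions improve both the accuracy and the cost of differentially private empirical risk minimization (DP-ERM), but the known rates have matching high-dimensional lower bounds only for growth exponents $\theta\ge2$. We treat every $\theta\ge1$. The $n$ losses are convex, $L$-Lipschitz and possibly nonsmooth. Their average exceeds its minimum by at least $\lambda\operatorname{dist}(w,W^\star)^\theta$, and the minimizer set $W^\star\subset\mathbb R^d$ need not be a point. Privacy is dataset-level $(\epsilon,\delta)$-DP with $\epsilon\le1$ and $0<\delta\le\min\{n^{-2},10^{-4}\}$. For fixed $\theta>1$, large $d$, $n\epsilon\ge\sqrt d$ and a sufficiently large diameter bound, we show that the minimax excess risk is
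$$\widetilde\Theta\Big(\lambda^{-\frac1{\theta-1}}\big(L/(n\epsilon)\big)^{\frac\theta{\theta-1}}\,d^{\min\{\frac{\theta}{2(\theta-1)},\frac32\}}\Big).$$
The known rate is therefore optimal, up to logarithms, exactly when $\theta\ge3/2$. The same exponent is a threshold for gradient complexity when $\log(1/\delta)$ is polylogarithmic in $d$. Near-minimax risk takes polynomially many first-order evaluations for $\theta\ge3/2$, and $\exp(\widetilde\Omega(d^{3/\theta-2}))$ evaluations for $1<\theta<3/2$. For sharp growth ($\theta=1$) with $\kappa=L/\lambda\ge40$, we prove that the gradient complexity is $\exp(\Theta(\kappa^2d\log^2(1/\delta)/(n\epsilon)^2))$ over an explicit range of sample sizes and accuracies. The lower bounds apply to all private algorithms, with no private-proxy assumption.

## 1 INTRODUCTION

In differentially private empirical risk minimization, each of $n$ individuals contributes a loss $f_i$. The goal is to release an approximate minimizer of
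$$F(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad w\in\mathcal W\subset\mathbb R^d,$$
without exposing any one of them. For convex Lipschitz losses, noisy gradient descent attains the optimal risk up to logarithms with polynomially many gradients (Bassily et al., 2014).

Better rates are available when $F$ has $(\theta,\lambda)$ growth, also called the Tsybakov noise condition. Localization reduces the cost of privacy to roughly $(\sqrt d/(n\epsilon))^{\theta/(\theta-1)}$ for $\theta>1$ (Asi et al., 2021; Su et al., 2024). The accompanying high-dimensional lower bounds require $\theta\ge2$.

Anonymous (2027) ask how growth changes the number of gradients needed for a prescribed accuracy. They also take $\theta\ge2$, and they work in the private-proxy model of Menart & Nikolov (2026), which constrains each oracle reply instead of the final output. Their question can be asked of DP-ERM itself: *what accuracy does growth permit under dataset-level privacy, and how many gradients does that accuracy cost?*

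One feature of their formulation turns out to decide the answer. Growth is measured from a *set* of minimizers. Sharper growth makes this set more stable under changes to the data, but the algorithm must still choose a point in it. We show that this choice has both a statistical and a computational cost.

**Contributions.** We consider nonsmooth convex Lipschitz losses on a domain of diameter at most $R$, with privacy parameters satisfying (2) below. For $\theta>1$, put $p=1/(\theta-1)$, $\gamma=\min\{1/2,\theta-1\}$, and
$$\alpha^\star:=L\min\Big\{1,\frac{\sqrt d}{n\epsilon}\Big\}\cdot\min\Big\{R,\Big(\frac L\lambda\min\Big\{1,\frac{d^{\gamma}}{n\epsilon}\Big\}\Big)^{p}\Big\}.\tag{1}$$

**1. The minimax risk for every $\theta>1$.** For $n\epsilon\ge1$ and $d$ above a universal constant, the minimax risk is $\widetilde\Theta(\alpha^\star)$ (Theorems 4.1 and 5.2). Localization is thus optimal up to logarithms for $\theta\ge3/2$. For smaller $\theta$, the dimension factor stops increasing at $d^{3/2}$.

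**2. A gradient-complexity threshold at the same exponent.** Suppose that $n\epsilon\ge\sqrt d$, $R\ge(L/\lambda)^p$ and $\log(1/\delta)\le\operatorname{polylog}d$. Near-minimax risk costs $O(n^3)$ evaluations if $\theta\ge3/2$. If $1<\theta<3/2$, every private algorithm needs $\exp(\widetilde\Omega(d^{3/\theta-2}))$ evaluations (Corollary 5.4). Convexity therefore does not guarantee that the optimal private risk can be reached with polynomially many gradients.

**3. A tight tradeoff between samples and gradients under sharp growth.** For $\theta=1$, we give an algorithm that matches our exponential lower bound up to a constant in the exponent, in the range of Corollary 5.5. Take $\epsilon$ and $L/\lambda\ge40$ constant, and $\delta$ and the relative error inverse polynomial in $d$. The complexity is then $\exp(\widetilde\Theta(d/n^2))$ for all $n$ from $\operatorname{polylog}d$ to $\sqrt d/\operatorname{polylog}d$.

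## 2 Related Work and Positioning

**Private optimization under growth.** Asi et al. (2021) study growth around a single minimizer. For $\theta<2$ they prove a one-dimensional pure-DP lower bound and leave higher dimensions open. Su et al. (2024) measure distance to the minimizer set, as we do. Their population-risk upper bound covers every fixed $\theta>1$, and their lower bound covers $\theta\ge2$. Our risk lower bound also holds for population risk (Remark A3). For nonsmooth losses, it extends the optimality of their privacy term to $\theta\ge3/2$.

**Gradient complexity in private optimization.** Menart & Nikolov (2026) prove an $\widetilde\Omega(\sqrt d/\alpha)$ bound for general private optimizers and introduce private proxies to seek stronger bounds. Anonymous (2027) analyze proxies under growth, and we use their optimization scale $K$ and their restart scheme. Gopi et al. (2022) prove lower bounds for value queries. All of these bounds are polynomial. Linder et al. (2025) prove query lower bounds for privately evaluating an arbitrary black-box function of a dataset. Our oracle instead exposes individual convex losses.

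**Techniques.** The risk lower bound uses fingerprinting (Bun et al., 2014) in the score form of Cai et al. (2023). Peter et al. (2024) showed that tracing remains possible when most columns of a code are unanimous. We add noise levels that depend on the record, together with an encoding of codewords as convex sets.

The oracle lower bound hides thin parts of a convex body, as in diameter approximation (Brieden et al., 1998). These parts play the role of the signatures of Ullman & Vadhan (2011). Duplicating records to gain a factor of $\log(1/\delta)$ follows Steinke & Ullman (2016).

The algorithms use propose-test-release (Dwork & Lei, 2009), the exponential mechanism (McSherry & Talwar, 2007), inverse-sensitivity scores (Asi & Duchi, 2020), and stability over large subsets (Kohli & Laskowski, 2023; Linder et al., 2025).

## 3 Preliminaries and Problem Formulation

Norms are Euclidean, $\mathbb B(r)$ is the ball of radius $r$ about the origin, and $\Pi_C$ is projection onto $C$. Tildes hide constants depending on $\theta$ and powers of $\log(d/\delta)$ that may depend on $\theta$. Throughout,
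$$0<\epsilon\le1,\qquad0<\delta\le\min\{n^{-2},10^{-4}\},\qquad t:=\log(1/\delta)/\epsilon.\tag{2}$$
In particular, $n\delta\le\sqrt\delta\le1/100$ and $t\ge9/\epsilon$.

**Definition 3.1** (Data and oracle)**.** A record is a convex $L$-Lipschitz function $f_i:\mathbb R^d\to\mathbb R$ with a fixed measurable subgradient selection $g_i$. A dataset $H$ is a list of $n$ records. One evaluation returns $(f_i(w),g_i(w))$ for a chosen $i$ and $w\in\mathbb R^d$.

**Definition 3.2** (Differential privacy)**.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if
$$\mathbb P[\mathcal A(H)\in E]\le e^\epsilon\,\mathbb P[\mathcal A(H')\in E]+\delta$$
for all events $E$ and all datasets $H,H'$ that differ in one record. Only the output is constrained.

**Definition 3.3** (Problem class)**.** Let $\theta\ge1$ and $\lambda>0$, with $\lambda\le L$ if $\theta=1$. The class $\mathfrak F$ consists of datasets, with a public compact convex domain $\mathcal W$ of diameter at most $R$, such that
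$$F(w)-F^\star\ge\lambda\operatorname{dist}(w,W^\star)^\theta\qquad\text{for all }w\in\mathcal W.$$
Here $F^\star$ and $W^\star$ are the minimum and the minimizer set of $F$ on $\mathcal W$.

As usual, privacy is required on all datasets, and accuracy is required on $\mathfrak F$.

**Definition 3.4** (Minimax risk and gradient complexity)**.** The minimax risk $\mathfrak R$ is the infimum of $\sup_{\mathfrak F}\mathbb E[F(\widehat w)-F^\star]$ over $(\epsilon,\delta)$-DP algorithms with output $\widehat w\in\mathcal W$. The gradient complexity $\mathfrak T(\alpha)$ is the infimum, over such algorithms with risk at most $\alpha$, of the worst expected number of evaluations on $\mathfrak F$. Other computation is free.

Following Anonymous (2027), define
$$D_\alpha:=\min\{R,(\alpha/\lambda)^{1/\theta}\},\qquad K=K(\alpha):=L^2D_\alpha^2/\alpha^2 .$$
Set $R_0=\min\{R,(L/\lambda)^p\}$ if $\theta>1$, and $R_0=R$ if $\theta=1$. Growth and Lipschitzness place every feasible point within $R_0$ of $W^\star$. Its excess risk is thus at most $\Delta_{\max}:=LR_0$.

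## 4 Lower Bounds under Growth

The first bound holds however many evaluations are made.

**Theorem 4.1** (Risk lower bound)**.** *There is a universal $d_0$ such that, for $\theta>1$, $d\ge d_0$ and $n\epsilon\ge1$,*
$$\mathfrak R\ge c_\theta\,\alpha^\star/\log^2d,$$
*where $c_\theta>0$ depends only on $\theta$. The bound also holds for algorithms that receive a full description of every loss.*

**Proof overview.** We associate with each $z\in\{\pm1\}^d$ a convex set whose points correlate with $z$. Flipping a fraction $\sigma$ of the bits moves $z/\sqrt d$ by $2\sqrt\sigma$, but moves the set by only $O(\sigma)$.

Record $i$ encodes a copy of a hidden string in which a fraction of about $\sigma_i$ of the bits are flipped. Growth holds if $\sigma_i$ is proportional to $i^p$, up to a constant cap. A private algorithm cannot recover the string when $\sum_i\sigma_i^{-1/2}\ll\sqrt d$. The series $\sum_ii^{-p/2}$ converges exactly when $\theta<3/2$, which is the source of the threshold. Appendix A.1 gives the proof.

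The second bound counts evaluations.

**Theorem 4.2** (Exponential oracle lower bound)**.** *There are universal $c_0,c_1>0$ such that the following holds for every $\theta\ge1$. If $K=K(\alpha)\ge1600$ and*
$$t\sqrt K\le n\le c_0\sqrt{Kd\log(1/\delta)}\,/\epsilon,$$
*then $\mathfrak T(\alpha)\ge\exp(c_1Kdt^2/n^2)$.*

**Proof overview.** The minimizer set is a randomly oriented simplex. Each group of records slopes toward its own vertex, and the slopes cancel in the average. An accurate output must correlate with some vertex. After that vertex's group is removed, the other losses still depend on the vertex, but an evaluation detects this with exponentially small probability. Privacy forces the algorithm to find the vertex anyway. Appendix A.2 gives the proof.

## 5 Upper Bounds under Growth

**Localization.** We begin with the known benchmark. It is included to cover $\theta<2$ and dataset-level privacy in one statement.

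**Proposition 5.1** (Restarted noisy descent)**.** *Let $\theta\ge1$, $0<\alpha\le\Delta_{\max}$ and $\ell_\alpha=\log(4\Delta_{\max}/\alpha)$. For a universal $C$, if $n\epsilon\ge C\sqrt{Kd\log(1/\delta)}\,\ell_\alpha^{3/2}$, then $\mathfrak T(\alpha)=O(nK\ell_\alpha^3)$.*

**Sampling near a stable set.** Two instances of $\mathfrak F$ that differ in $O(t)$ records have minimizer sets within Hausdorff distance $s=O(Lt/(\lambda n))^p$. We test privately whether the input is close to such an instance. If so, we sample a point at distance about $ds$ from its minimizer set. This improves on localization when $p>2$.

**Theorem 5.2** (Risk upper bound)**.** *For every $\theta>1$,*
$$\mathfrak R\le C_\theta\,\alpha^\star\log^{C_\theta}(1/\delta).$$
*This risk is attained with finitely many evaluations, and with $O(n^3)$ evaluations if $\theta\ge3/2$.*

**Learning the missing slope.** Now let $\theta=1$. Convex functions whose sum is constant on $W^\star$ are each affine there. Deleting a few records therefore only adds an unknown slope on $W^\star$. Algorithm 1 learns this slope well enough to cancel it, so that all large subsets of the data produce nearly the same point.

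**Algorithm 1** Private Slope Correction (parameters in Appendix B.4)

1. Draw truncated Gaussian points $u_0,u_1,\dots,u_N$.
2. **For** each set $S$ obtained by deleting $\ell=\Theta(t)$ records:
   (a) Approximate the proximal map $P$ of $G=\frac1n\sum_{i\in S}f_i$ at $0,u_1,\dots,u_N$.
   (b) Fit a linear function to the values of $G$ at these proximal points, obtaining a shift $\widehat b$.
   (c) Let $\Phi(S)$ approximate $P(u_0-\widehat b)$.
3. Test privately whether the points $\Phi(S)$ nearly agree.
4. If so, add Gaussian noise to one of the agreeing points and **return** its projection onto $\mathcal W$. Otherwise **return** a fixed feasible point.

**Theorem 5.3** (Upper bound under sharp growth)**.** *Let $\theta=1$, $\kappa=L/\lambda$, $0<\alpha\le LR$ and $n\ge192\kappa t$. Then*
$$\log\mathfrak T(\alpha)\le O\big(\kappa^2dt^2/n^2+t\log n+\log(dLR/\alpha)\big).$$

**Matching regimes.** Combining the two sections gives the following.

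**Corollary 5.4** (Threshold at $3/2$)**.** *Fix $\theta>1$. Suppose that $R\ge(L/\lambda)^p$, $n\epsilon\ge\sqrt d$, $\log(1/\delta)\le\operatorname{polylog}d$, and $d$ is sufficiently large.*

1. *If $\theta\ge3/2$, risk $\mathfrak R\cdot\operatorname{polylog}d$ is attainable with $O(n^3)$ evaluations.*
2. *If $\theta<3/2$, then for every fixed $a\ge0$, risk $\mathfrak R\log^ad$ requires $\exp(d^{3/\theta-2}/\operatorname{polylog}d)$ evaluations.*

**Corollary 5.5** (Tight tradeoff under sharp growth)**.** *Let $\theta=1$, $\kappa=L/\lambda\ge40$, $0<\alpha\le\lambda R$ and $n\ge192\kappa t$. For a universal $C$, if $\kappa^2dt^2/n^2\ge C(t\log n+\log(dLR/\alpha))$, then*
$$\mathfrak T(\alpha)=\exp\Big(\Theta\Big(\frac{\kappa^2d\log^2(1/\delta)}{n^2\epsilon^2}\Big)\Big).$$

## 6 Conclusion

When minimizers need not be unique, nonsmooth convex DP-ERM changes behavior at $\theta=3/2$. From that exponent upward, localization is near-minimax and uses polynomially many gradients. Below it, better rates exist, but reaching the best one takes superpolynomially many gradients in the regime of Corollary 5.4.

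The tradeoff between samples and gradients is matched here for $\theta=1$, and we have not determined it for $1<\theta<3/2$. Theorem 4.2 concerns oracle access and does not apply to algorithms that can inspect a description of the losses.

# A Proofs for the Lower Bounds

Iterating Definition 3.2 shows that datasets differing in $r$ records satisfy
$$\mathbb P[\mathcal A(H)\in E]\le e^{r\epsilon}\big(\mathbb P[\mathcal A(H')\in E]+\delta\min\{r,1/\epsilon\}\big).\tag{3}$$

## A.1 Risk lower bound

### A.1.1 Encoding strings as convex functions

Let $\psi(u)=\max\{1-u,\,2|u|-2\}$. This function is convex and 2-Lipschitz, with $\psi(u)\ge(1-u)_+$ and $\psi(1)=0$. The difference $\psi(-u)-\psi(u)$ equals $2u$ on $[0,1]$, equals $3-u$ on $[1,3]$, and vanishes for $u\ge3$.

For $z\in\{\pm1\}^d$, define
$$\phi_z(x)=\frac1d\sum_{j=1}^d\psi(\sqrt d\,z_jx_j).$$
Then $\phi_z$ is convex, nonnegative and 2-Lipschitz, and it vanishes at $z/\sqrt d$. Writing $\operatorname{Ham}$ for Hamming distance,
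$$\sup_x|\phi_z(x)-\phi_{z'}(x)|\le2\operatorname{Ham}(z,z')/d.\tag{4}$$

Set $\tau=1/144$, $r=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$, and
$$m=\Big\lfloor\min\Big\{n\epsilon,\frac{\sqrt d}{4800}\Big\}\Big\rfloor,\qquad k=\min\Big\{m,\Big(\frac{\sqrt d}{4800\log d}\Big)^{2\gamma}\Big\},\qquad\sigma_i=\tau\min\{1,(i/k)^p\}.$$
For $d\ge d_0$ we have $1\le k\le m$ and $mr\le n$. Since $1/(2\gamma)=\max\{1,p/2\}$, every $i\le k$ satisfies $(k/i)^{p/2}\le k^{1/(2\gamma)}/i$. Hence
$$\sum_{i=1}^m\sigma_i^{-1/2}\le12\big(m+k^{1/(2\gamma)}(1+\log k)\big)\le\frac{\sqrt d}{200}.\tag{5}$$

Draw $\xi\sim\mathcal N(0,I_d)$ and let $z_0=\operatorname{sign}(\xi)$. Given $\xi$, draw strings $z_1,\dots,z_m$ with independent entries distributed as
$$\mathbb P(z_{ij}=\pm1\mid\xi)=\frac{e^{\pm\xi_j/\sigma_i}}{2\cosh(\xi_j/\sigma_i)}.$$
Define the normalized losses
$$q_1=(\phi_{z_1}-\tau)_+,\qquad q_i=(\phi_{z_i}-\tau-4\sigma_i)_+\quad(2\le i\le m).$$
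Take $\mathcal W=\mathbb B(D/2)$, where
$$D=\min\Big\{R,\frac1{16}\Big(\frac{\tau Lk}{32\lambda n\epsilon}\Big)^p\Big\}.$$
Group $i$ of the dataset consists of $r$ copies of the convex $L$-Lipschitz loss $w\mapsto\frac{LD}4q_i(2w/D)$. It depends on the random strings only through $z_i$. The remaining records are zero.

### A.1.2 Class membership

**Lemma A1.** *Let $\mathcal E$ be the event that $\operatorname{Ham}(z_i,z_0)\le\sigma_id$ for all $i\in[m]$. Then $\mathbb P(\mathcal E)\ge0.99$. On $\mathcal E$, the dataset belongs to $\mathfrak F$ and $F^\star=0$.*

*Proof.* For fixed $i$, the events $z_{ij}\ne z_{0j}$ are independent across $j$. Each has probability at most $\mathbb Ee^{-2|\xi_j|/\sigma_i}\le\sigma_i/\sqrt{2\pi}\le\sigma_i/2$. By the Chernoff bound, string $i$ violates $\mathcal E$ with probability at most $e^{-\sigma_id/6}\le2/\sqrt{\sigma_id}$. Summing and using (5) proves the first claim.

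On $\mathcal E$, (4) and $\sigma_1\le\sigma_i$ give $|\phi_{z_i}-\phi_{z_1}|\le4\sigma_i$. Therefore
$$q_1-8\sigma_i\le q_i\le q_1.$$
The minimizer set of $\sum_iq_i$ on $\mathbb B(1)$ is thus $X^\star=\{x\in\mathbb B(1):q_1(x)=0\}$, and the minimum is zero.

Fix $x\in\mathbb B(1)$ and put $u=\operatorname{dist}(x,X^\star)/2\le1$. By convexity, moving a fraction $q_1(x)/(q_1(x)+\tau)$ of the way from $x$ to $z_1/\sqrt d$ reaches $X^\star$. Hence $q_1(x)\ge\tau u$.

It follows that $q_i(x)\ge\tau u/2$ for $i=1$ and for every $i\le k(u/16)^{\theta-1}$. There are at least $\frac k2(u/16)^{\theta-1}$ such indices. At $w=Dx/2$ we have $\operatorname{dist}(w,W^\star)=Du$, and
$$F(w)\ge\frac{LD}4\cdot\frac1{2n\epsilon}\cdot\frac{\tau k\,u^\theta}{4\cdot16^{\theta-1}}\ge\lambda(Du)^\theta$$
by the choice of $D$. □

### A.1.3 Tracing and proof of Theorem 4.1

Run any $(\epsilon,\delta)$-DP algorithm on the random dataset. Put $x=2\widehat w/D$, and let $y$ be $\sqrt d\,x$ with each coordinate clipped to $[-1,1]$.

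**Lemma A2.** $\mathbb E\langle y,\xi\rangle<0.05\,d$.

*Proof.* The derivative of the log-likelihood of $z_{ij}$ with respect to $\xi_j$ is
$$S_{ij}=\big(z_{ij}-\tanh(\xi_j/\sigma_i)\big)/\sigma_i .$$
The function $\xi\mapsto\mathbb E[y\mid\xi]$ is a finite sum of smooth functions with bounded derivatives. Gaussian integration by parts therefore gives
$$\mathbb E\langle y,\xi\rangle=\sum_{i=1}^m\mathbb E\langle y,S_i\rangle,\qquad S_i=(S_{ij})_{j\le d}.$$

Given $\xi$, the $S_{ij}$ are independent and centered, and
$$\sigma_i^2\,\mathbb E[S_{ij}^2\mid\xi]=\sigma_i\,\mathbb E[|S_{ij}|\mid\xi]=\operatorname{sech}^2(\xi_j/\sigma_i).$$
The right side has mean at most $2\sigma_i/\sqrt{2\pi}\le\sigma_i$. Thus $\mathbb E\|S_i\|^2\le d/\sigma_i$ and $\mathbb E\|S_i\|_1\le d$.

Resample $z_i$ given $\xi$, and let $y'$ be the clipped output on the resulting dataset. Given $\xi$, the vector $y'\in[-1,1]^d$ is independent of $S_i$. Hence $\mathbb E\langle y',S_i\rangle^2\le d/\sigma_i$.

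Condition on $\xi$ and all strings, including the resampled one. The function $\langle\cdot,S_i\rangle_+$ takes values in $[0,\|S_i\|_1]$ on the cube. Integrate (3) over its level sets, use $r\epsilon\le1$, and take expectations:
$$\mathbb E\langle y,S_i\rangle\le e\big(\sqrt{d/\sigma_i}+r\delta d\big).\tag{6}$$
By (5) and $mr\delta\le1/100$, the sum over $i$ is at most $e(1/200+1/100)d<0.05d$. □

*Proof of Theorem 4.1.* Since $1-z_{0j}y_j\le\psi(\sqrt d\,z_{0j}x_j)$,
$$\|y-z_0\|^2\le2(d-\langle y,z_0\rangle)\le2d\,\phi_{z_0}(x).$$
Suppose that $\mathbb E[\phi_{z_0}(x)\mathbf 1_{\mathcal E}]\le0.1$. Using $\|y-z_0\|^2\le4d$ outside $\mathcal E$, we get $\mathbb E\|y-z_0\|^2\le0.24d$. Cauchy–Schwarz then gives
$$\mathbb E\langle y,\xi\rangle\ge\big(\sqrt{2/\pi}-\sqrt{0.24}\big)d>0.3d,\tag{7}$$
which contradicts Lemma A2.

So $\mathbb E[\phi_{z_0}(x)\mathbf 1_{\mathcal E}]>0.1$. On $\mathcal E$, (4) gives $q_i\ge\phi_{z_0}-7\tau\ge\phi_{z_0}-0.05$ for every $i$. Therefore
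$$\mathbb E[F(\widehat w)\mathbf 1_{\mathcal E}]\ge\frac{LD}4\cdot\frac{mr}n\cdot0.05\ge\frac{LDm}{160\,n\epsilon}.$$
By Lemma A1, some instance in $\mathfrak F$ has at least this expected excess risk. Finally, $m\ge c\min\{n\epsilon,\sqrt d\}$ and $k\ge c\min\{n\epsilon,d^\gamma\}/\log^{2\gamma}d$ for a universal $c$. Substituting these bounds and using $2\gamma p\le2$ proves the theorem. □

**Remark A3** (Population risk)**.** The same bound holds when the algorithm receives $n$ independent samples and growth is imposed on the population risk. Let the population be uniform on the dataset above. Group $i$ is then sampled $M\sim\operatorname{Bin}(n,r/n)$ times. Conditional on the sampled indices, the right side of (6) becomes $e^{M\epsilon}(\sqrt{d/\sigma_i}+M\delta d)$. We have $\mathbb Ee^{M\epsilon}\le e^{e-1}<6$ and $\mathbb E[Me^{M\epsilon}]\le e^er<16r$. Lemma A2 therefore holds with $0.19d$, which still contradicts (7).

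## A.2 Oracle lower bound

### A.2.1 A simplex with hidden vertices

Let $m\ge2$ and $d\ge2m$. Draw a uniformly random orthonormal frame $e_0,\dots,e_m$ and set $a_j=4e_0+e_j$ for $j\in[m]$. For $J\subseteq[m]$, let $P_J=\operatorname{conv}\{a_j:j\in J\}\subset\mathbb B(5)$.

For $i\in J$, define
$$q_i^J(x)=\min_y\Big\{\Big\|x-\sum_{j\in J}y_ja_j\Big\|-\frac{y_i}2\Big\},$$
where $y$ ranges over probability vectors on $J$. The minimax theorem gives
$$q_i^J(x)=\max_{\|g\|\le1}\{\langle g,x\rangle-c_i^J(g)\},\qquad c_i^J(g)=\max_{j\in J}\big(\langle g,a_j\rangle+\tfrac12\mathbf 1_{j=i}\big).\tag{8}$$
Thus $q_i^J$ is convex and 1-Lipschitz, and its subgradients at $x$ are the maximizers in (8). The oracle returns the subgradient of least norm.

**Lemma A4** (Sharp growth)**.** *For all $x$, $\sum_{i\in J}q_i^J(x)\ge\frac{|J|}2\operatorname{dist}(x,P_J)-\frac12$, with equality on $P_J$.*

*Proof.* Let $\bar y$ be the barycentric coordinates of $\bar x=\Pi_{P_J}x$. For any $w=\sum_jy_ja_j\in P_J$,
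$$|y_i-\bar y_i|\le\|w-\bar x\|\le\|w-x\|.$$
Hence $q_i^J(x)\ge\frac12\operatorname{dist}(x,P_J)-\bar y_i/2$. For $x\in P_J$, choosing $y=\bar y$ gives equality. Now sum over $i$. □

Fix $k\in[m]$ and $J=[m]\setminus\{k\}$. Let $v_k$ be the component of $a_k$ orthogonal to $\operatorname{span}\{a_j:j\in J\}$. Its squared norm $\rho$ does not depend on $k$. We have $1\le\rho\le2$, because $e_k$ is orthogonal to that span and $\|a_k-a_j\|^2=2$.

**Lemma A5** (Hiding)**.** *Let $i\in J$. If the oracle for $q_i^J$ returns $g$ at $x$ and $\langle g,v_k\rangle\le1/(4m)$, then the oracle for $q_i^{[m]}$ returns the same value and subgradient at $x$.*

*Proof.* Let $\bar a$ be the mean of the $a_j$ over $J$, and put $\omega=1/(1+16(m-1))$. Taking inner products with each $a_j$, $j\in J$, shows that $a_k=(1-\omega)\bar a+v_k$. Since $\|\bar a\|^2=16+1/(m-1)$, we have $\omega\|\bar a\|\le1/(4(m-1))$. Therefore
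$$\langle g,a_k\rangle\le\langle g,\bar a\rangle+\frac1{2(m-1)}\le c_i^J(g),$$
where the last step bounds a maximum below by an average. So $c_i^{[m]}(g)=c_i^J(g)$.

Because $c_i^{[m]}\ge c_i^J$ everywhere, the two values in (8) agree, and $g\in\partial q_i^{[m]}(x)\subseteq\partial q_i^J(x)$. Thus $g$ has least norm in both sets. □

**Lemma A6** (Tracing)**.** *If $\operatorname{dist}(x,P_{[m]})\le2$, then $\langle v_k,x\rangle\ge1/(2m)$ for some $k$.*

*Proof.* Let $v=\sum_kv_k$, so that $\langle v,a_j\rangle=\rho$ for all $j$. The mean $a$ of all $m$ vertices satisfies $\langle a,a_j\rangle=\|a\|^2\ge16$ for all $j$. Both vectors lie in the span of the vertices, so $v=\rho a/\|a\|^2$ and $\|v\|\le\rho/4$. Hence $\langle v,x\rangle\ge\rho-2\rho/4\ge1/2$. □

### A.2.2 Proof of Theorem 4.2

*Parameters.* Write $\Lambda=Kdt^2/n^2$. The hypothesis gives $\Lambda\ge\log(1/\delta)/c_0^2$. Set
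$$r=\lfloor t/4\rfloor,\qquad m=1+\big\lceil20n/(r\sqrt K)\big\rceil .$$
Then $r\ge t/8\ge1/\epsilon$, and
$$mr\le2r+20n/\sqrt K\le n,\qquad m\le162\,n/(t\sqrt K).$$
In particular $d/m^2\ge\Lambda/162^2$, so $d\ge2m$ when $c_0$ is small.

Let $D=D_\alpha$, $\varrho=D/10$ and $\mathcal W=\mathbb B(5\varrho)$. Reserve $r$ positions of the dataset for each $i\in[m]$. The dataset $H_J$ places the loss $L\varrho\,q_i^J(w/\varrho)$ in the positions of each $i\in J$, and zero elsewhere.

*Class membership.* If $|J|\ge m-1$, Lemma A4 gives $W^\star=\varrho P_J$ and
$$F(w)-F^\star\ge\frac{Lr(m-1)}{2n}\operatorname{dist}(w,W^\star)\ge\frac{10\alpha}D\operatorname{dist}(w,W^\star).\tag{9}$$
On $\mathcal W$ this distance is at most $D$, and $\lambda D^\theta\le\alpha$. So $H_J\in\mathfrak F$.

*The full dataset.* Consider a private algorithm with risk at most $\alpha$ and expected cost at most $Q$ on $\mathfrak F$. Put $x=\widehat w/\varrho$ and $E_k=\{\langle v_k,x\rangle\ge1/(2m)\}$. On $H_{[m]}$, (9) and Markov's inequality give $\operatorname{dist}(x,P_{[m]})\le2$ with probability at least $1/2$. By Lemma A6, some fixed $k$ satisfies
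$$\mathbb P_{H_{[m]}}(E_k)\ge1/(2m),$$
where the probability includes the random frame.

*Removing a group.* Let $J=[m]\setminus\{k\}$. Obtain $H'$ from $H_{[m]}$ by replacing group $k$ with zeros. We couple the runs on $H'$ and $H_J$ by using the same coins.

Condition on these coins and on $(a_j)_{j\in J}$, which fixes the run on $H_J$. By rotational invariance, $v_k$ is uniform on a sphere of radius at most $\sqrt2$ in a subspace of dimension at least $d/2$. A uniform unit vector in $\mathbb R^{d'}$ has first coordinate at least $b\ge0$ with probability at most $e^{-d'b^2/2}$. Thus every fixed $g$ with $\|g\|\le1$ satisfies
$$\mathbb P\big(\langle g,v_k\rangle\ge1/(10m)\big)\le e^{-d/(800m^2)}.$$

Apply this to each subgradient returned on $H_J$, divided by $L$, and to the vector $x/5$ from that run. If none of these events occurs, Lemma A5 shows by induction that the run on $H'$ is identical, and $E_k$ fails. Since $H_J\in\mathfrak F$,
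$$\mathbb P_{H'}(E_k)\le(Q+1)e^{-d/(800m^2)}.$$

*Privacy.* Apply (3) for each frame and average:
$$(Q+1)e^{-d/(800m^2)}\ge\frac{e^{-r\epsilon}}{2m}-\frac\delta\epsilon\ge\frac{\delta^{1/4}}{2m}-\frac\delta\epsilon\ge\delta .$$
The last step uses $m\delta/\epsilon\le n\delta\le\sqrt\delta\le\delta^{1/4}/4$. Hence $Q+1\ge\delta\exp(\Lambda/(800\cdot162^2))$. For small $c_0$, this gives $Q\ge e^{c_1\Lambda}$. □

# B Proofs for the Upper Bounds

## B.1 Noisy descent

A *noisy step* is a projected subgradient step along $\frac1n\sum_ig_i(w)+\mathcal N(0,L^2I_d/d)$. It costs $n$ evaluations and is $(2d/n^2)$-zCDP. These parameters add under composition, and $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP (Bun & Steinke, 2016). Therefore $T$ steps are $(\epsilon,\delta)$-DP whenever
$$T\le\frac{n^2\epsilon^2}{18\,d\log(1/\delta)}.\tag{10}$$

Suppose the starting point satisfies $\mathbb E\operatorname{dist}(w_0,W^\star)^2\le\bar D^2$ for a public $\bar D$. The standard subgradient bound gives expected excess risk at most $L\bar D\sqrt{2/T}$ for the averaged iterate. Take the largest $T$ allowed by (10), and return $w_0$ if that is zero. The risk is
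$$O\Big(L\bar D\min\big\{1,\sqrt{d\log(1/\delta)}/(n\epsilon)\big\}\Big).\tag{11}$$

We also use Proposition 2.2 of Nemirovski et al. (2009). Suppose unbiased stochastic subgradients satisfy $\mathbb E\exp(\|g\|^2/M^2)\le e$ on a convex set of diameter at most $D$. With a suitable constant step size, the average of $T$ steps then has error $O(MD\log(2/\nu)/\sqrt T)$ with probability at least $1-\nu$. Noisy steps satisfy this hypothesis with $M=4L$.

*Proof of Proposition 5.1.* Let $J=\lceil\log_2(2\Delta_{\max}/\alpha)\rceil$, $\Delta_j=2^{-j}\Delta_{\max}$ and $\nu=\alpha/(2J\Delta_{\max})$. Stage $j=0,\dots,J-1$ takes noisy steps on the feasible points within $D_{\Delta_j}$ of its starting point. If that point has excess risk at most $\Delta_j$, this set contains a minimizer.

Since $K(\Delta_j)\le K(\alpha/2)\le4K$ and $K\ge1$, a stage of $O(K\ell_\alpha^2)$ steps reaches excess risk $\Delta_{j+1}$ with probability at least $1-\nu$. The final risk is at most $\Delta_J+J\nu\Delta_{\max}\le\alpha$. The total of $O(K\ell_\alpha^3)$ steps satisfies (10) when $C$ is large. □

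## B.2 A private stability test

Set $h=\lceil2t\rceil$ and $\ell=8h\le24t$.

**Lemma B1** (Propose-test-release)**.** *Let $\chi$ be a nonnegative integer-valued function of the dataset that changes by at most one between neighbors. Suppose $\mathcal M$ satisfies the $(\epsilon/2,\delta/2)$-DP inequality for all neighbors that both have $\chi\le2h$. Then some $(\epsilon,\delta)$-DP algorithm, using only $\chi$ and $\mathcal M$, returns $\mathcal M(H)$ whenever $\chi(H)=0$.*

*Proof.* Draw $Z$ with density proportional to $e^{-\epsilon|z|/2}$ on $[-h,h]$. Run $\mathcal M$ if $\chi(H)+Z\le h$, and otherwise return a fixed point. The test always passes when $\chi(H)=0$.

A unit shift changes the density of $Z$ by a factor of at most $e^{\epsilon/2}$, except on an end interval of mass
$$\frac{e^{\epsilon/2}-1}{2(e^{\epsilon h/2}-1)}\le\frac\delta2.$$
So the test is $(\epsilon/2,\delta/2)$-DP. Composition handles neighbors that both have $\chi\le2h$. Any other pair has $\chi\ge2h$ on both sides, and both tests fail almost surely. □

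## B.3 Proof of Theorem 5.2

**Lemma B2** (Private localization)**.** *Let $\theta>1$ and $s=(4L\ell/(\lambda n))^p$. There is an $(\epsilon,\delta)$-DP algorithm, using finitely many evaluations, whose output $w_0\in\mathcal W$ satisfies $\mathbb E\operatorname{dist}(w_0,W^\star)^2=O(d^2s^2)$ on $\mathfrak F$.*

*Proof. Tables.* Put $\zeta=\lambda s^\theta/16$. Evaluate every loss on a fixed finite $(\zeta/L)$-net of $\mathcal W$, and round the values down to multiples of $\zeta$. This gives a table $T_H$ with one row per record. Losses with equal rows differ by at most $3\zeta$ on $\mathcal W$. Let $\operatorname{Ham}$ count differing rows.

*Stability.* Consider two instances $F_1,F_2$ of $\mathfrak F$ whose tables differ in at most $\ell$ rows. Take $x\in W_2^\star$, $y=\Pi_{W_1^\star}x$ and $u=\|x-y\|$. Since $F_2(x)\le F_2(y)$,
$$\lambda u^\theta\le F_1(x)-F_1(y)\le\frac{2L\ell}nu+6\zeta=\frac\lambda2s^{\theta-1}u+\frac{3\lambda}8s^\theta .$$
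This forces $u\le s$. By symmetry, the two minimizer sets are within Hausdorff distance $s$.

*Mechanism.* Let $\mathcal G$ be the countable set of tables of instances in $\mathfrak F$ with domain $\mathcal W$. For each $A\in\mathcal G$, fix one such instance and call its minimizer set $W_A$. Put $\chi(H)=\min_{A\in\mathcal G}\operatorname{Ham}(A,T_H)$. When $\chi(H)\le2h$, define
$$V_H(x)=\inf_{A\in\mathcal G:\ \operatorname{Ham}(A,T_H)\le4h}\Big\{\operatorname{dist}(x,W_A)+\frac sh\operatorname{Ham}(A,T_H)\Big\}.$$
The mechanism $\mathcal M$ samples from the density on $\mathbb R^d$ proportional to $e^{-V_H/(2s)}$ and projects the sample onto $\mathcal W$.

*Privacy.* All sets $W_A$ in the infimum are within $s$ of one another. A nearest table $A_0$ contributes at most $\operatorname{dist}(x,W_{A_0})+2s$. A table at distance exactly $4h$ contributes at least $\operatorname{dist}(x,W_{A_0})+3s$. The infimum can therefore be restricted to distances at most $4h-1$, and these tables remain admissible for any neighbor of $H$.

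Consequently $|V_H-V_{H'}|\le s/h$ for neighbors with $\chi\le2h$. Their sampling densities have ratio at most $e^{1/h}\le e^{\epsilon/2}$, so Lemma B1 applies.

*Accuracy.* For $H\in\mathfrak F$, we have $\chi(H)=0$ and $|V_H-\operatorname{dist}(\cdot,W^\star)|\le s$. The sampling density is thus within a factor $e$ of the density proportional to $e^{-U}$, where $U=\operatorname{dist}(\cdot,W^\star)/(2s)$.

For $x_0\in W^\star$, convexity gives $U((x+x_0)/2)\le U(x)/2$. Hence $\int e^{-U/2}\le2^d\int e^{-U}$. The sample therefore satisfies $\mathbb Ee^{U/2}\le e\,2^d$, which implies $\mathbb EU^2=O(d^2)$. Projection onto $\mathcal W$ does not increase the distance to $W^\star$. □

*Proof of Theorem 5.2.* First let $\theta<3/2$, so that $\gamma=1/p$. Use Lemma B2 or a fixed feasible point, whichever has the smaller public distance bound. This gives a starting point with
$$\bar D=O_\theta\Big(\min\Big\{R,\ (L/\lambda)^p,\ \Big(\frac{Ld^\gamma\log(1/\delta)}{\lambda n\epsilon}\Big)^p\Big\}\Big).$$
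Now apply (11). Running each of the two phases with parameters $(\epsilon/2,\delta/2)$ changes only constants, and the claim follows.

Next let $\theta\ge3/2$, and put $\beta=C'_\theta\sqrt d\log^2(1/\delta)/(n\epsilon)$ for a large $C'_\theta$. If $\beta\ge1$, any feasible point suffices, because $\Delta_{\max}$ is within the claimed factor of $\alpha^\star$. Otherwise set
$$\alpha=L\beta\min\{R,(L\beta/\lambda)^p\}.$$
Then $K(\alpha)\le\beta^{-2}$ and $\Delta_{\max}/\alpha\le n^{p+1}$, so $\ell_\alpha=O_\theta(\log(1/\delta))$. Proposition 5.1 applies, and $\alpha$ is within the claimed factor of $\alpha^\star$. By (10), the cost is $O(n^3)$. □

## B.4 Proof of Theorem 5.3

Rescale and translate so that $L=R=1$ and $0\in\mathcal W$. Then $\lambda=1/\kappa$ and $\alpha\le1$. Set
$$\mu=\frac1{8\kappa},\qquad\beta=\frac{8\kappa\ell}n\le1,\qquad\zeta=\frac{\alpha}{18t\sqrt d},\qquad\tau=\frac{\zeta^2}{100\kappa},$$
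$$\nu=\frac{\alpha}{8\binom n\ell},\qquad\eta=\nu^2e^{-d\beta^2},\qquad N=\Big\lceil\frac{d\log(3/\tau)+\log(1/\nu)}\eta\Big\rceil .$$
Let $\Gamma=\mathcal N(0,I_d/d)$. Independently draw $u_0$ from $\Gamma$ conditioned on $\mathbb B(2)$, and $u_1,\dots,u_N$ from $\Gamma$ conditioned on $\mathbb B(3)$. Fix a $\tau$-net $\mathcal V\subset\mathbb B(\beta)$ of size at most $(3/\tau)^d$.

For $S\subseteq[n]$ of size $n-\ell$, let $G=\frac1n\sum_{i\in S}f_i$ and
$$P(u)=\arg\min_{x\in\mathcal W}\Big\{G(x)+\frac\mu2\|x-u\|^2\Big\},\qquad\|u\|\le3.$$
On a convex function with values in $[-B,B]$, the center-of-gravity method has error at most $2B(1-1/e)^{T/d}$ after $T$ first-order queries (Bubeck, 2015, Theorem 2.1). Run it in the affine hull of $\mathcal W$. By strong convexity, it deterministically returns $\widetilde P(u)\in\mathcal W$ within $\tau$ of $P(u)$, using $O(nd\log(2\kappa/\tau))$ evaluations.

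Define the residual
$$e_v(u)=\frac{G(P(u))-G(P(0))}\mu+\langle v,P(u)-P(0)\rangle,$$
and define $\widetilde e_v$ in the same way with $\widetilde P$. Choose $\widehat b\in\mathcal V$ minimizing $\max_{1\le j\le N}|\widetilde e_v(u_j)|$, and set $\Phi(S)=\widetilde P(u_0-\widehat b)$. Ties are broken by fixed rules. Given $u_0,\dots,u_N$, the point $\Phi(S)$ depends only on the records in $S$.

**Lemma B3** (Slope correction)**.** *For an instance in $\mathfrak F$ and each $S$, we have $\|\Phi(S)-\Pi_{W^\star}u_0\|\le\zeta$ with probability at least $1-4\nu$.*

*Proof. The proximal map is a shifted projection.* The function $F-G$ is convex and $(\ell/n)$-Lipschitz. On $W^\star$ it equals $F^\star-G$, so it is also concave there. Hence
$$G(w)=c-\mu\langle b,w\rangle\qquad\text{for }w\in W^\star,$$
with $b$ parallel to the affine hull of $W^\star$. Lipschitzness gives $\|b\|\le\ell/(n\mu)=\beta$.

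For $x\in\mathcal W$ and $y=\Pi_{W^\star}x$,
$$G(x)-G(y)\ge(\lambda-\ell/n)\|x-y\|\ge7\mu\|x-y\|.$$
The quadratic term is $4\mu$-Lipschitz on $\mathcal W$, so $P(u)\in W^\star$. Completing the square gives
$$P(u)=\Pi_{W^\star}(u+b),\qquad e_v(u)=\langle v-b,P(u)-P(0)\rangle.\tag{12}$$

*The fit generalizes.* By (12), some $v\in\mathcal V$ has $|e_v|\le\tau$ on $\mathbb B(3)$. For all $v\in\mathcal V$, we have $|\widetilde e_v-e_v|\le2\tau(8\kappa+1)\le18\kappa\tau$. Thus $|e_{\widehat b}(u_j)|\le37\kappa\tau$ for $1\le j\le N$.

Let $B_v=\{u\in\mathbb B(3):|e_v(u)|>37\kappa\tau\}$. If $\Gamma(B_v)>\eta$, all $N$ samples miss $B_v$ with probability at most $e^{-N\eta}$. A union bound over $\mathcal V$ gives $\Gamma(B_{\widehat b})\le\eta$ with probability at least $1-\nu$. Condition on samples $u_1,\dots,u_N$ for which this holds.

*Change of measure.* The likelihood ratio of $\mathcal N(-v,I_d/d)$ to $\Gamma$ has second moment $e^{d\|v\|^2}$ under $\Gamma$. Also $\Gamma(\mathbb B(2))\ge3/4$. For $\|v\|\le\beta$, Cauchy–Schwarz therefore gives
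$$\mathbb P(u_0-v\in B_{\widehat b})\le\tfrac43\sqrt{\eta\,e^{d\beta^2}}=\tfrac43\nu.$$
Apply this with $v=b$ and $v=\widehat b$. Except with total probability $4\nu$, both $u_0-b$ and $u_0-\widehat b$ lie in $\mathbb B(3)\setminus B_{\widehat b}$.

Put $x=P(u_0-b)=\Pi_{W^\star}u_0$ and $x'=P(u_0-\widehat b)$. Firm nonexpansiveness of projection and (12) give
$$\|x-x'\|^2\le\langle\widehat b-b,x-x'\rangle=e_{\widehat b}(u_0-b)-e_{\widehat b}(u_0-\widehat b)\le74\kappa\tau.$$
Hence $\|\Phi(S)-x\|\le\tau+\sqrt{74\kappa\tau}\le\zeta$. □

*Proof of Theorem 5.3. Privacy.* Fix $u_0,\dots,u_N$ and an arbitrary dataset $H$. Call $B\subseteq[n]$ a *witness* if the points $\Phi(S)$ with $S\cap B=\emptyset$ are pairwise within $2\zeta$. Let $\chi(H)\le\ell$ be the smallest size of a witness. If $H'$ differs from $H$ at index $i$, adding $i$ to a witness for $H$ gives a witness for $H'$. So $\chi$ changes by at most one between neighbors.

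Choose a smallest witness and a set $S$ avoiding it, and put $c(H)=\Phi(S)$. Suppose neighbors $H,H'$ both have $\chi\le2h$. Since $4h+1\le\ell$, some set of size $n-\ell$ avoids both witnesses and the index $i$. The two datasets give this set the same value of $\Phi$. Hence $\|c(H)-c(H')\|\le4\zeta$.

Gaussian noise with standard deviation at least $\Delta\sqrt{2\log(1.25/\delta')}/\epsilon'$ gives $(\epsilon',\delta')$-DP at sensitivity $\Delta$ when $\epsilon'<1$ (Dwork & Roth, 2014, Theorem A.1). Thus
$$\mathcal M(H)=\Pi_{\mathcal W}\big(c(H)+\mathcal N(0,(8\zeta t)^2I_d)\big)$$
satisfies the hypothesis of Lemma B1. The resulting algorithm is private for every fixed $u_0,\dots,u_N$, and so also after averaging over them.

*Accuracy.* On $\mathfrak F$, Lemma B3 and a union bound show that all $\Phi(S)$ lie within $\zeta$ of $\Pi_{W^\star}u_0$, except with probability $\alpha/2$. In that case $\chi(H)=0$, and the expected excess risk is at most $\zeta+8\zeta t\sqrt d\le\alpha/2$. The excess risk never exceeds one, so the total risk is at most $\alpha$.

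*Cost.* The number of evaluations is $O\big(\binom n\ell Nnd\log(2\kappa/\tau)\big)$. Since $\kappa,t\le n$, its logarithm is at most
$$d\beta^2+3\ell\log n+O(\log(nd/\alpha)).$$
Substituting $\beta\le192\kappa t/n$ and undoing the rescaling proves the theorem. □

## B.5 Matching regimes

*Proof of Corollary 5.4.* Part 1 follows from Theorems 4.1 and 5.2.

For part 2, Theorem 5.2 gives $\mathfrak R\log^ad\le\alpha:=A\alpha^\star$ for some $1\le A\le\operatorname{polylog}d$. Put $M=(Ad^{3/2})^{1/(p+1)}$, so that
$$\alpha=\lambda\Big(\frac{LM}{\lambda n\epsilon}\Big)^{p+1}.$$
Since $p>2$, for large $d$ we have $\log(1/\delta)\le M\le\min\{c_0,1/40\}\sqrt d$. Then $D_\alpha=(LM/(\lambda n\epsilon))^p$ and $\sqrt K=n\epsilon/M\ge40$, and both sample-size conditions of Theorem 4.2 hold. Its exponent is at least
$$c_1d/M^2=c_1A^{-2/(p+1)}d^{3/\theta-2}.\qquad\square$$

*Proof of Corollary 5.5.* Since $\alpha\le\lambda R$, we have $K=\kappa^2\ge1600$ and $n\ge t\sqrt K$. For large $C$, the hypothesis gives $Kdt^2/n^2\ge\log(1/\delta)/c_0^2$, which is the remaining condition of Theorem 4.2. The same hypothesis makes the first term of Theorem 5.3 dominate the other two. □
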